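# The Worst-Case Value of Channel Knowledge and Scattering in Large-Array Wirelessly-Powered Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a wirelessly-powered communication network, an energy access point (E-AP) with $M$ antennas powers nodes that relay data over multiple hops. The controller of Movahednasab et al. approaches the minimum energy under perfect channel knowledge. Their simulations suggest that estimation errors matter little under a strong line of sight, and that scattering saves energy. In this paper, we determine the worst case of both effects over all networks. We assume linear harvesting, unlimited storage, and independent Rician energy links with a common $K$-factor and spatially white scattering. We let $M\to\infty$ with an E-AP duty cycle that is not exponentially small in $M$. We show that raising the average and peak power by an explicit factor compensates for energy-link estimation errors, for a larger $K$, or for both. This factor suffices for every topology, load and number of nodes, and a relay chain needs all of it. Without pilots, it is $1+2\sqrt{2/K}+O(1/K)$. The loss is then 30% at $K=20$ dB, against 1% for a single receiver. Keeping the loss below a small $\varepsilon$ for every $K$ takes a pilot SNR of about $0.72/\varepsilon^2$. Scattering saves at most a factor of four, and it can also increase the energy, by a factor that we determine exactly.

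## I. Introduction

Radio-frequency energy transfer allows small devices to operate without battery replacement. Its efficiency rests on beamforming, which needs channel state information (CSI). Since the pilots that provide CSI are sent by energy-starved nodes, a designer needs to know how much they are worth.

Several works study this question under Rician fading. Zeng and Zhang [2] optimize training for one receiver, with solutions for Rayleigh fading and for a single receive antenna, and an approximate solution for large arrays. Outage probabilities with large arrays are derived in [3]. Moreover, [4] and [5] design multiuser beamformers from statistical CSI, and [5] observes that their performance approaches that of full CSI as the line of sight (LoS) strengthens.

For multi-hop wirelessly-powered communication networks (WPCNs), Movahednasab et al. [1] propose the controller EECW. With perfect CSI and bounded harvests, its energy is within $O(1/V)$ of the minimum, where $V$ is a free parameter. Any further saving must therefore come from changing the minimum itself. In [1, Sec. VI], two such changes are examined by simulating a nine-node network. Imperfect CSI has a negligible effect for large $K$, and the energy falls as scattering increases. Neither effect is bounded analytically.

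In this work, we find the exact extent of both effects for large arrays, in the model of Section II and at duty cycles $e^{-o(M)}$. One explicit function bounds both effects in every network (Theorem 2), and a relay chain attains it (Theorem 3). The worst-case loss without pilots is of order $K^{-1/2}$, whereas a single receiver loses $K^{-1}$. We also show that scattering can increase the energy, and by how much (Theorem 4).

Our proof reduces the problem to the largest singular value of a noncentral Gaussian matrix. We approximate it using Lehner's formula [6] and the concentration theory of [7], [8]. For orthogonal, equally weighted LoS vectors, the limit is the classical information-plus-noise edge [9]. The main new step is that these configurations are extremal for the *growth* of the edge between any two noise levels (Theorem 1). For additive Wigner noise, an analogous speed bound follows from Biane's analysis [10]. Extremality of homogeneous models for the moments of *centered* matrices is proved in [11]. In our problem, the mean is nonzero and the noise in each column is tied to the length of its mean.

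In contrast to [1]–[5], our bounds hold uniformly over node placements, path losses, routes and loads. To our knowledge, no sharp bound of this kind was known even for single-hop multiuser energy transfer.

Section II gives the model, and Section III presents the main bound and the matching example. Sections IV and V apply them to scattering and to imperfect CSI, and Section VI concludes.

*Notation:* Vectors are columns, $(\cdot)^H$ is the conjugate transpose, and $\|\cdot\|$ is the Euclidean or spectral norm. The letter $C$ denotes absolute constants.

## II. System Model

We use the network of [1, Sec. II] with the channel and estimation models of [1, Sec. VI]. Time-slots have unit length. Buffers and batteries are unlimited and initially empty.

**Data Transmission.** There are $N$ nodes joined by arbitrary directed links. The streams have bounded i.i.d. arrivals with mean vector $\lambda$. Link powers are chosen from a finite set that is closed under switching links off. Link rates are bounded, vanish at zero power, and do not decrease when other links are switched off. The data-link states are i.i.d. over slots and known to the controller.

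**Energy Transmission.** The energy channel of node $n$ is

$$h_n=\sqrt{\beta_n}\left(\sqrt{\tfrac{K}{K+1}}\,\bar h_n+\sqrt{\tfrac{1}{K+1}}\,h_n^w\right),\qquad \|\bar h_n\|^2=M,$$

where $K\in[0,\infty]$, and $\beta_n>0$ and $\bar h_n$ are fixed and known. The vectors $h_n^w\sim\mathcal{CN}(0,I)$ are independent across nodes and slots, and independent of the data links and arrivals. The controller sees an estimate of $h^w_n$ whose error is $\mathcal{CN}(0,\sigma^2I)$ and independent of everything it observes. Thus $\sigma^2=0$ is perfect CSI and $\sigma^2=1$ means no pilots. As in [1], pilot energy is not charged. The fractions of channel power in the LoS, the measured scattering and the unmeasured scattering are

$$\ell=\frac K{K+1},\qquad m=\frac{1-\sigma^2}{K+1},\qquad r=\frac{\sigma^2}{K+1}.\tag{1}$$

In each slot, the E-AP radiates power $P_{\rm AP}\le P$ for a time $\tau_e$ along a unit vector $w$, and the rest of the slot carries data. It spends $X=\tau_eP_{\rm AP}$, and node $n$ harvests $X|w^Hh_n|^2$.

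**Network Controller.** A *rule* is a randomized map from the current observation to an action. It is *feasible* for $\lambda$ if two conditions hold.

1. For each stream, at each node other than its destination, the mean offered outflow is at least the mean offered inflow, including arrivals.
2. The mean consumption of each node is at most its mean harvest $\bar E_n=\mathbb E\{X|w^Hh_n|^2\}$.

Let $E^\star(\lambda;K,\sigma^2,P)$ be the infimum of $\mathbb EX$ over feasible rules. This is the stationary program of [1, Sec. IV]. Its operational meaning is standard [12], and we record it because Rician gains are unbounded.

**Lemma 1.** Suppose that $(1+\epsilon)\lambda$ has a feasible rule for some $\epsilon>0$. Then $E^\star(\lambda;K,\sigma^2,P)$ is the infimum of the long-run average energy over all causal policies that respect the battery levels and keep the time-averaged mean backlog finite.

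*Proof.* See Appendix A.

## III. The Worst-Case Energy Ratio

For $c\in[0,1]$ and $(\ell,m,r)$ as in (1), define

$$G_c(K,\sigma^2)=\inf_{u>0}\Big\{\ell(1+u)^2+m(1+u)+mc\big(1+\tfrac1u\big)\Big\}+rc.\tag{2}$$

We have $G_c\ge G_0=1-r$. Restricting $u$ to $[\delta,1]$ changes (2) by $O(\delta)$ uniformly, so $G$ is jointly continuous. For $0\le K\le K'\le\infty$ and $\sigma^2<K'+1$, let

$$\boxed{\ \Gamma(K,K',\sigma^2)=\max_{0\le c\le1}\frac{G_c(K,0)}{G_c(K',\sigma^2)}\ }\tag{3}$$

Note that $\Gamma\ge1$. We show that $\Gamma$ is the worst-case cost of passing from perfect CSI at factor $K$ to error variance $\sigma^2$ at factor $K'$.

### A. A Bound for All Networks

Let $v_n=\bar h_n/\sqrt M$. For weights $y_n\ge0$, not all zero, put $\bar y=\frac1M\sum_ny_n$, $\mathbf y=\operatorname{diag}(y_n)$ and $A=[\sqrt{y_1}v_1,\dots,\sqrt{y_N}v_N]$. With $W$ an $M\times N$ matrix of i.i.d. $\mathcal{CN}(0,1)$ entries, define

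$$Y=\sqrt\ell\,A+\sqrt{m/M}\;W\mathbf y^{1/2},\qquad \Psi(y;K,\sigma^2)=\mathbb E\|Y\|^2+r\bar y.$$

The weights are energy prices. With prices given by the imbalance indicators of [1], $YY^H$ is the matrix whose principal eigenvector EECW uses as its beam. Let $\mathcal G$ be the set of vectors $(\mathbb E|w^Hh_n|^2)_n$ attainable by randomized beams that depend only on the energy-link estimates.

**Lemma 2.** The set $\mathcal G$ is convex and compact, and $\max_{g\in\mathcal G}\sum_n\frac{y_ng_n}{M\beta_n}=\Psi$. Moreover, every rule with $\mathbb EX\le\rho P$, where $0<\rho\le1$, satisfies

$$\sum_n\frac{y_n\bar E_n}{M\beta_n}\le\rho P\,(1+\eta_\rho)^2\,\Psi,\qquad \eta_\rho=\sqrt{\frac{1+\log(1/\rho)}M}.\tag{4}$$

*Proof.* See Appendix B.

To estimate $\Psi$, we use the following result [8, Thm. 1.1 and Eq. (1.6)], whose first part is due to Lehner [6]. Let $\mathcal X$ be a self-adjoint $d\times d$ matrix, $d\ge2$, that is an affine function of independent standard Gaussians. Let $\tilde{\mathcal X}=\mathcal X-\mathbb E\mathcal X$, and obtain $\mathcal X_{\rm free}$ by replacing the Gaussians with free semicircular variables. Then

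$$\lambda_{\max}(\mathcal X_{\rm free})=\inf_{Z\succ0}\lambda_{\max}\big(\mathbb E\mathcal X+Z^{-1}+\mathbb E\{\tilde{\mathcal X}Z\tilde{\mathcal X}\}\big),\tag{5}$$

$$|\mathbb E\lambda_{\max}(\mathcal X)-\lambda_{\max}(\mathcal X_{\rm free})|\le C\big(\|\operatorname{Cov}\mathcal X\|\,\|\mathbb E\tilde{\mathcal X}^2\|\big)^{1/4}(\log d)^{3/4},\tag{6}$$

where $\operatorname{Cov}\mathcal X$ is the covariance matrix of the entries.

We take $\mathcal X=\left(\begin{smallmatrix}0&Y\\Y^H&0\end{smallmatrix}\right)$, so that $\lambda_{\max}(\mathcal X)=\|Y\|$, and write $F(\ell,m)=\lambda_{\max}(\mathcal X_{\rm free})^2$ and $F(s)=F(1,s)$. Since $\mathcal X_{\rm free}$ is linear in $(\sqrt\ell,\sqrt m)$, the function $\sqrt F$ is Lipschitz in these variables, and $F(\ell,m)=\ell F(m/\ell)$ for $\ell>0$. Finally, let

$$\varphi_c(s)=\inf_{u>0}\big\{(1+u)^2+s(1+u)+sc(1+1/u)\big\},$$

so that $G_c=\ell\varphi_c(m/\ell)+rc$ for $\ell>0$.

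**Theorem 1.** For any unit vectors $v_n$, any weights, and any $0<s_2\le s_1$, there are $c\in(0,1]$ and $b>0$ such that

$$F(s_1)\le b\,\varphi_c(s_1),\qquad F(s_2)=b\,\varphi_c(s_2),\qquad \bar y\ge bc.$$

If the $v_n$ are orthonormal and all $y_n=1$, then $F=\varphi_{N/M}$.

*Proof.* See Appendix C.

The next lemma transfers this comparison to finite arrays, with an error that does not depend on $N$. Write $\varepsilon_M=M^{-1/4}(\log M)^{3/4}$.

**Lemma 3.** Let $M\ge2$, $K\le K'$ and $r=\sigma^2/(K'+1)<1$. For all $N$, $v_n$ and $y$,

$$\Psi(y;K,0)\le\Gamma(K,K',\sigma^2)\Big(1+\frac{C\varepsilon_M}{\sqrt{1-r}}\Big)^2\Psi(y;K',\sigma^2).$$

*Proof.* See Appendix D.

**Theorem 2.** Let $M\ge2$, $0\le K\le K'\le\infty$ and $r=\sigma^2/(K'+1)<1$. Consider any network and load with $0<E^\star(\lambda;K,0,P)<\infty$. Define the duty cycle $\rho=E^\star(\lambda;K,0,P)/P$ and

$$\Gamma_M=\Gamma(K,K',\sigma^2)\Big(1+\frac{C\varepsilon_M}{\sqrt{1-r}}\Big)^2(1+\eta_\rho)^2.$$

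Then

$$E^\star(\lambda;K',\sigma^2,\Gamma_MP)\le\Gamma_M\,E^\star(\lambda;K,0,P),\tag{7}$$

$$E^\star(\lambda/\Gamma_M;K',\sigma^2,P)\le E^\star(\lambda;K,0,P).\tag{8}$$

For fixed $K,K',\sigma^2$, we have $\Gamma_M\to\Gamma$ whenever $M\to\infty$ and $\log(1/\rho)=o(M)$.

*Proof.* See Appendix E.

Thus one may either raise the power or lower the load by the factor $\Gamma_M$.

### B. A Matching Network

Consider a *chain* in which one stream passes through $N$ transmitters and ends at a sink that consumes no energy. All $\beta_n=1$. Each link is either off or carries rate $R_0$ at power $p_0$. Adjacent links cannot be active together, as in the node-exclusive model of [1]. Fix $0<\lambda\le R_0/4$ and put $e_0=\lambda p_0/R_0$.

**Theorem 3.** Fix $c\in[0,1]$ and $(K,\sigma^2)$ with $\sigma^2<K+1$. Let the chain have $N=\max\{1,\lceil cM\rceil\}$ transmitters with orthogonal LoS vectors. For all peak powers with $P_M\ge2e_0$ and $\log P_M=o(M)$,

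$$E^\star(\lambda;K,\sigma^2,P_M)=(1+o(1))\,\frac{e_0N}{M\,G_c(K,\sigma^2)}\qquad(M\to\infty).$$

Hence, for $c$ attaining (3), the ratio of the two minimum energies in (7) tends to $\Gamma$, while $\log(1/\rho)=o(M)$.

*Proof.* See Appendix F.

### C. Discussion on the Bounds

A half-wavelength linear array gives orthogonal LoS vectors at the angles with $\sin\vartheta_n=-1+2n/M$. By Lemma 1, when $\lambda<R_0/4$ and $P_M>2e_0$, the energy in Theorem 3 is a lower bound for every stabilizing policy, including every modification of EECW.

In [1, Sec. V-B], a scheduler that meets an approximate drift condition with factor $\gamma$ is stated to spend about $\gamma E^{\rm opt}(\lambda/\gamma)$, and reduced CSI is discussed in these terms. In our chain, the minimum energy is asymptotically linear in $\lambda$. For any fixed $\gamma\ge4\lambda/R_0$, that expression therefore predicts no loss, while the true ratio tends to $\Gamma$. The cost of imperfect CSI is not of that form in general.

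## IV. The Effect of Scattering

Define

$$\Phi(K)=\frac{(1+u)^3}{1-u+2u^2},\qquad u=\frac2{1+\sqrt{1+8K}}.\tag{9}$$

**Corollary 1.** For $K\le K'$, we have $\Gamma(K,K',0)=\Phi(K)/\Phi(K')$. The function $\Phi$ decreases from $\Phi(0)=4$ to $\Phi(\infty)=1$.

*Proof.* See Appendix G.

Hence, for large arrays at duty cycles $e^{-o(M)}$, scattering on the energy links is worth at most 6 dB. It can also be harmful.

**Theorem 4.** Let $0<K\le K'\le\infty$ and $\kappa=(1+1/K)/(1+1/K')$. For every $M$ and every network,

$$E^\star(\lambda;K,0,\kappa P)\le\kappa\,E^\star(\lambda;K',0,P).$$

For the chain with $N=M$ identical LoS vectors and peak powers as in Theorem 3, the ratio of the two minimum energies tends to $\kappa$.

*Proof.* See Appendix F.

## V. The Effect of Imperfect CSI

### A. Operation Without Pilots

Let $u_0$ be the real root of $u^3+2u=1$, and let $K_0=(1-u_0)/(2u_0^2)\approx1.33$.

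**Corollary 2.** For $0<K<\infty$,

$$\Gamma(K,K,1)=\begin{cases}\frac12\left(3+\frac1K+\sqrt{(1+\frac1K)^2+4}\right),&K\le K_0,\\[4pt] \Phi(K),&K\ge K_0.\end{cases}$$

As $K\to\infty$, this is $1+2\sqrt{2/K}+O(1/K)$.

*Proof.* See Appendix G.

Table I compares this with the ratio $1+1/K$ for a single receiver, which is the case $c=0$ of Theorem 3.

**Table I. Energy without pilots relative to perfect CSI, as $M\to\infty$.**

| $K$ | 0 dB | 5 dB | 10 dB | 20 dB |
|---|---|---|---|---|
| Single receiver | 2.00 | 1.32 | 1.10 | 1.01 |
| Worst network | 3.41 | 2.63 | 1.96 | 1.30 |

The gap arises because, when many nodes need energy equally, the LoS part of $YY^H$ has a repeated top eigenvalue. Scattering of amplitude $K^{-1/2}$ splits this eigenvalue at first order, and only an informed E-AP can use the split.

### B. The Required Pilot Energy

In the estimation model of [1], [2], a pilot received at SNR $\varrho$ gives $\sigma^2=(K+1)/(K+1+\varrho)$.

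**Corollary 3.** Let $x_0=(1+\sqrt5)/2$. As $\varrho\to\infty$,

$$\sup_{0\le K<\infty}\Gamma\Big(K,K,\frac{K+1}{K+1+\varrho}\Big)=1+\frac{2\sqrt2\,x_0^{-5/2}}{\sqrt\varrho}+O(1/\varrho).$$

The supremum is attained, up to the error term, at $K+1=x_0\varrho$.

*Proof.* See Appendix G.

Accordingly, in the large-array limit, a relative loss of at most $\varepsilon$ for all networks and all $K$ requires $\varrho\sim8x_0^{-5}\varepsilon^{-2}\approx0.72\,\varepsilon^{-2}$ as $\varepsilon\to0$, and this suffices. For one receiver ($c=0$) or Rayleigh fading ($K=0$), formula (2) gives a ratio of at most $1+1/\varrho$. The quadratic law is invisible in both of these classical cases.

## VI. Conclusion

We determined the largest effect that energy-link CSI and scattering can have on the minimum energy of a large-array WPCN, and showed that relay chains attain it. The error term in Theorem 2 decays slowly and has an unspecified constant, so Table I gives limits and is not a guarantee for a particular array size. Correlated scattering and exponentially small duty cycles are not covered by the exact law.

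## Appendix A. Proof of Lemma 1

Mixing rules shows that $x\mapsto E^\star(x\lambda)$ is convex, and hence continuous at $x=1$. It suffices to place the operational optimum between $E^\star((1-\epsilon)\lambda)$ and $E^\star((1+\epsilon)\lambda)$ for all small $\epsilon$.

Given a stabilizing policy, choose one of its first $T$ slots uniformly, simulate its past, and act on the current observation. This is a rule, and it meets the energy constraints. The final mean backlog is bounded along a subsequence of $T$. There, the mean link rates contain source-to-destination flows of values $\lambda-o(1)$. Reducing the rates to these flows gives a feasible rule for $(1-\epsilon)\lambda$.

Conversely, take a rule feasible for $(1+\epsilon)\lambda$. Its mean rates contain path flows of these values. Silence all links with a small probability, so that every transmitting node has a positive mean energy surplus. Reduce the rates so that they exceed the arrival rates and strictly increase along each path. Run this rule, letting a node skip its transmission when its battery is insufficient.

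Each transmitter's battery dominates a random walk with positive drift and increments bounded below. The probability of a skip thus decays exponentially in time, and the total skipped service has finite mean. Each backlog is at most this total plus a queue with bounded i.i.d. increments and negative drift. Hence its mean is bounded. ∎

## Appendix B. Proof of Lemma 2

A randomized beam acts only through the conditional mean of $ww^H$, which can be any measurable positive semidefinite unit-trace function of the estimates. These functions form a convex weak\*-compact set, and $\mathcal G$ is a continuous linear image of it.

Given the observation, the conditional mean of $\sum_n\frac{y_n}{M\beta_n}h_nh_n^H$ is $YY^H+r\bar yI$. This gives the stated maximum. It also bounds the left side of (4) by $\mathbb E\{X(\|Y\|^2+r\bar y)\}$.

Increase $X$ within $[0,P]$ until its mean is $\rho P$. Then $f=X/(\rho P)$ is a probability density bounded by $1/\rho$. Let $\Delta=(\|Y\|-\mathbb E\|Y\|)^+$ and $a=m\max_ny_n/M$. The case $a=0$ is trivial. Otherwise, Gaussian concentration gives $\Pr\{\Delta^2>x\}\le e^{-x/a}$, so

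$$\mathbb E\{f\Delta^2\}\le\int_0^\infty\min\{1,e^{-x/a}/\rho\}\,dx=Ma\,\eta_\rho^2.$$

Considering a single column shows that $Ma\le\mathbb E\|Y\|^2$. Minkowski's inequality now gives $\mathbb E\{f\|Y\|^2\}\le(1+\eta_\rho)^2\,\mathbb E\|Y\|^2$, and (4) follows. ∎

## Appendix C. Proof of Theorem 1

Discard zero weights, and write $\langle\cdot\rangle=\frac1M\operatorname{tr}(\cdot)$ for square matrices of any size. For $c,s>0$, the minimizer $u$ in $\varphi_c(s)$ satisfies

$$c=\frac{u^2(2+s+2u)}s,\qquad \varphi_c=(1+u)^2(1+s+2u),\qquad \frac{s\varphi_c'}{\varphi_c}=1-\frac1{1+s+2u}.\tag{10}$$

Hence $u$ and $\varphi_c'/\varphi_c$ increase with $c$. The definition of $\varphi_c$ also shows that $c/\varphi_c(s)$ strictly increases with $c$.

**A two-variable formula.** Fix $s>0$ and let

$$L(x,\theta)=\begin{pmatrix}xI&-A\\-A^H&I-\theta\mathbf y\end{pmatrix},\qquad q=\langle(L^{-1})_{11}\rangle,\qquad p=\langle\mathbf y(L^{-1})_{22}\rangle.$$

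We claim that

$$F(s)=\min\{x+sp:\ L\succ0,\ \theta\ge sq\}.\tag{11}$$

By circular symmetry, $\mathbb E\{\tilde{\mathcal X}Z\tilde{\mathcal X}\}=s\operatorname{diag}(\langle\mathbf yZ_{22}\rangle I,\langle Z_{11}\rangle\mathbf y)$. By (5), $\sqrt F$ is the infimum of those $z>0$ for which some $Z\succ0$ satisfies $Z^{-1}\preceq zI-\mathbb E\mathcal X-\mathbb E\{\tilde{\mathcal X}Z\tilde{\mathcal X}\}$. Conjugate by $\operatorname{diag}(z^{1/2}I,z^{-1/2}I)$ and rescale $Z$ accordingly. The condition becomes

$$Z^{-1}\preceq L(x,\theta),\qquad x=z^2-s\langle\mathbf yZ_{22}\rangle,\qquad\theta=s\langle Z_{11}\rangle.$$

It implies $L\succ0$ and $Z\succeq L^{-1}$, and therefore $z^2\ge x+sp$ and $\theta\ge sq$. Conversely, for feasible $(x,\theta)$, the matrix $Z=L^{-1}+\operatorname{diag}((\theta/s-q)I,0)$ works with $z^2=x+sp$. On a sublevel set of (11), the quantities $x$, $\theta$, $p$ and $q$ are bounded, and so is $\operatorname{tr}L^{-1}$. The minimum is therefore attained.

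**Optimality conditions.** The theorem is invariant under scaling of the weights, so for this $s$ we may assume that a minimizer has $x=1$. Define

$$t_n=\frac{y_n}{1-\theta y_n},\quad T=\operatorname{diag}(t_n),\quad B=[\sqrt{t_n}\,v_n]_n,\quad J=B^HB,\quad Q=(I-J)^{-1}.$$

Here $0\preceq J\prec I$. Since the $v_n$ are unit vectors, $J_{nn}=t_n$. Let $\mu_1=\langle JQ\rangle$ and $\mu_2=\langle(JQ)^2\rangle$. Block inversion gives

$$q=\langle(I-BB^H)^{-1}\rangle=1+\mu_1,\qquad p=\langle TQ\rangle.$$

Differentiating $L^{-1}$ gives $\partial_xq=-a_1$, $\partial_\theta q=-\partial_xp=a_2$ and $\partial_\theta p=a_3$, where

$$a_1=\langle(I-BB^H)^{-2}\rangle=1+2\mu_1+\mu_2,\qquad a_2=\langle TQJQ\rangle,\qquad a_3=\langle TQTQ\rangle.$$

The constraint has a nonzero gradient, so there is a multiplier $\omega\ge0$ with

$$sa_2+s\omega a_1=1,\qquad sa_3=\omega(1-sa_2).\tag{12}$$

Since $a_3>0$, we have $\omega>0$, and thus $\theta=sq$. Introduce

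$$\alpha=sp,\quad U=s\mu_1,\quad\nu=U/\theta,\quad k=\omega\theta,\quad\zeta=sa_2,\quad\chi=\frac\zeta{1-\zeta},\quad H=1-k.$$

Then $F=1+\alpha$, $\theta=s+U$ and $1-\nu=1/q$. Also, $0<\zeta<1$ and $H=\zeta+s\omega(a_1-q)>0$.

Now vary $s$, holding $\theta$ fixed and moving $x$ to preserve $\theta=sq$. The objective of (11) along this curve is a smooth upper bound on $F$ that touches it at the given $s$. By (12), its derivative is $p+(1-sa_2)q/(sa_1)=p+\omega q$. Hence

$$F-sF'=H\quad\text{wherever }F\text{ is differentiable}.\tag{13}$$

**Seven inequalities.** The left column below is proved next. The right column follows by substituting $s\omega a_1=1-\zeta$, $sa_3=\omega(1-\zeta)$ and $s\omega\mu_2=1-\zeta-k-k\nu$.

$$\begin{array}{lll}
\text{(a)}&p\le\mu_1&\alpha\le U\\
\text{(b)}&a_3\le a_2&\omega\le\chi\\
\text{(c)}&a_2^2\le a_3\mu_2&\chi+k\nu\le H\\
\text{(d)}&q^2\le a_1&k\le(1-\zeta)(1-\nu)\\
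\text{(e)}&p^2\le(1-1/q)(p+a_2)&\alpha^2\le s\nu(\alpha+\zeta)\\
\text{(f)}&p^2\le\bar y(p+a_2+\theta a_3)&\alpha^2\le s\bar y\,[F-H(1-\zeta)]\\
\text{(g)}&\mu_1^2\le\bar y(\mu_1+(1+\theta)\mu_2)\quad&\nu^2\le s\bar y\,\big[(1+\tfrac1\theta)(\tfrac{1-\zeta}k-1)-\nu\big]
\end{array}$$

Jensen's inequality gives $(1-t_n)Q_{nn}\ge1$. Since $JQ=Q-I$, this proves (a). It also proves (b), because $QJQ=Q^2-Q$ and

$$M(a_2-a_3)=\sum_nt_n\big[(Q(I-T)Q)_{nn}-Q_{nn}\big]\ge\sum_nt_nQ_{nn}\big[(1-t_n)Q_{nn}-1\big].$$

Inequality (c) is Cauchy–Schwarz for the form $(S,S')\mapsto\langle SQS'Q\rangle$ on Hermitian matrices. Inequality (d) is Cauchy–Schwarz over the $M$ eigenvalues of $(I-BB^H)^{-1}$.

For (e) and (f), note that $\frac1M\sum t_nQ_{nn}^2\le\langle TQ^2\rangle=p+a_2$ and $\frac1M\sum t_n^2Q_{nn}^2\le a_3$. Apply Cauchy–Schwarz to $p=\frac1M\sum t_nQ_{nn}$. With weights $t_n$ we get (e), since $\langle T\rangle=\langle BB^H\rangle\le1-1/q$ by Jensen. With weights $y_n=t_n/(1+\theta t_n)$ we get (f).

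Finally, concavity of $t/(1+\theta t)$ gives $\bar y\ge\langle J(I+\theta J)^{-1}\rangle$. Cauchy–Schwarz over the eigenvalues of $J$ then gives $\mu_1^2\le\bar y\,\langle J(I+\theta J)Q^2\rangle$, which is (g).

**Lemma 4.** Define $u$ by $F/H=1+s+2u$, and suppose that $u>0$. Then $\tilde c=u^2(2+s+2u)/s$ satisfies $\tilde c\le1$ and $\tilde c/\varphi_{\tilde c}(s)\le\bar y/F$.

**Proof of the first claim.** We show that

$$(\alpha+k)^2\le sH(F+H).\tag{14}$$

We have $U(1-\nu)=s\nu$ and $k(1-\nu)=s\omega$. Combining (d) with (a) and with (b) gives

$$\alpha k\le s\nu(1-\zeta),\qquad k^2\le s\zeta.$$

Moreover, (d) can be rewritten as $\nu(1-\zeta)+\zeta\le H$, and also as $\nu\le H-k\chi$. If $\chi F\ge H$, these bounds and (e) give

$$(\alpha+k)^2\le s[\nu F+\nu(1-\zeta)+\zeta]\le s[HF-kH+H]=sH(F+H).$$

If $\chi F<H$, Cauchy–Schwarz gives

$$(\alpha+k)^2\le\Big(\frac{\alpha^2}{\nu(1-\zeta)}+\frac{k^2}\zeta\Big)\big(\nu(1-\zeta)+\zeta\big)\le\frac{sFH}{1-\zeta}=sH(F+\chi F),$$

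and (14) follows again. Since $(\alpha+k)/H=s+2u$, inequality (14) says that $2u^2\le s(1-u)$. Hence $u<1$, and $s(1-\tilde c)=(1+u)[s(1-u)-2u^2]\ge0$.

**Proof of the second claim.** By (10), the claim is

$$s\bar y\ge(F+H)\frac{u^2}{(1+u)^2}.\tag{15}$$

Let $D=1+s+2u$ and $\delta=\alpha-u$. Then $F=1+u+\delta$, $H=F/D$ and $k=(s+u-\delta)/D$.

*Case $\delta\ge0$.* By (a), $U\ge u$, so $\nu\ge u/(s+u)$. Since $Fk=H(s+u-\delta)>0$, inequality (c) gives

$$F\chi-H\le H\big[\alpha-(s+u-\delta)\nu\big]\le H\delta\Big(1+\frac u{s+u}\Big)\le2\delta.$$

Therefore,

$$[F-H(1-\zeta)](F+H)=F^2+H(1-\zeta)(F\chi-H)\le F^2+2\delta\le(F+\delta)^2.$$

By (f), $s\bar y\ge(F+H)\alpha^2/(F+\delta)^2$. Since $u<1$, we have $\frac{\alpha}{F+\delta}=\frac{u+\delta}{1+u+2\delta}\ge\frac u{1+u}$, which proves (15).

*Case $\delta<0$.* By (b), (c) and $k\nu=\omega U$, we have $\omega(1+s+2U)\le1$. With (a), this gives

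$$H=1-\omega(s+U)\ge\frac{1+U}{1+s+2U}\ge\frac F{1+s+2U},$$

so $U\ge u$ again. Put $\theta_0=s+u$ and $k_0=\theta_0/D$. Then $\theta\ge\theta_0$, $\nu\ge u/\theta_0$ and $k>k_0$. By (b), $1-\zeta\le\theta/(\theta+k)$. Using $\nu=1-s/\theta$, the bracket in (g) is thus at most

$$j(\theta)=\frac{1+\theta}{k_0(\theta+k_0)}-2-\frac{1-s}\theta.$$

The inequality $j'(\theta)\le0$ is equivalent to $k_0(1-s)(1+k_0/\theta)^2\le1-k_0$. This is trivial for $s\ge1$. For $s<1$ and $\theta\ge\theta_0$, it follows from

$$1+\frac{k_0}\theta\le\frac{1+D}D\le(1-k_0)(2+s),\qquad(1-s)(2+s)^2\le4,\qquad4k_0(1-k_0)\le1.$$

Hence $j(\theta)\le j(\theta_0)=\dfrac{(1+u)D}{\theta_0^2(1+D)}$, and (g) gives $s\bar y\ge\dfrac{u^2(1+D)}{(1+u)D}$. Since $F+H=F(1+D)/D$ and $F<1+u$, (15) follows. ∎

**Completion of the proof.** Choose $c\in(0,1]$ so that

$$\frac c{\varphi_c(s_2)}=\min\Big\{\frac{\bar y}{F(s_2)},\frac1{\varphi_1(s_2)}\Big\},$$

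and let $b=F(s_2)/\varphi_c(s_2)$. Then $\bar y\ge bc$, with equality if $c<1$.

Consider a point $s$ where $F$ is differentiable and $F(s)\ge b\varphi_c(s)$. We claim that $F'/F\le\varphi_c'/\varphi_c$ there. By (13), $sF'/F=1-1/(1+s+2u)$, with $u$ as in Lemma 4. If $u\le0$, the claim follows from (10). If $u>0$, then $F'/F=\varphi_{\tilde c}'/\varphi_{\tilde c}$, so it suffices to show that $\tilde c\le c$. For $c=1$, this is the first claim of Lemma 4. For $c<1$, it follows from

$$\frac{\tilde c}{\varphi_{\tilde c}(s)}\le\frac{\bar y}{F(s)}=\frac{bc}{F(s)}\le\frac c{\varphi_c(s)}.$$

Thus the locally Lipschitz function $F/\varphi_c$ equals $b$ at $s_2$ and has a nonpositive derivative almost everywhere on the set where it is at least $b$. It is therefore at most $b$ at $s_1$.

For orthonormal vectors with equal weights, $J=T=tI$. With $c=N/M$ and $z=t/(1-t)$, we have $p=\mu_1=cz$ and $a_2=a_3=\mu_2=cz^2$. Equality holds in (a), (b), (c) and (f). It follows that $u=\alpha=U=scz$, that $\chi=\omega=1/D$, and that (15) is an equality. Since $1/(1+D)=\zeta=scz^2$, we get $\tilde c=c$. Hence $F=(\bar y/c)\varphi_c$, as claimed. ∎

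## Appendix D. Proof of Lemma 3

Let $(\ell_1,m_1,0)$ and $(\ell_2,m_2,r)$ be the triples (1) for $(K,0)$ and $(K',\sigma^2)$. Theorem 1 with $s_1=1/K$ and $s_2=(1-\sigma^2)/K'$ gives

$$F(\ell_1,m_1)\le b\,G_c(K,0)\le\Gamma b\,G_c(K',\sigma^2)\le\Gamma\,[F(\ell_2,m_2)+r\bar y].\tag{16}$$

The inequality between the outer terms extends by continuity to $K=0$, $K'=\infty$ and $\sigma^2=1$.

We next bound the number of columns. Scale the weights so that $\max\{\max_ny_n,\bar y\}=1$. At most $M^3$ weights exceed $M^{-2}$. Call the others light, let $S$ be their contribution to $YY^H$, and let $S_0=\sum_{\rm light}y_nv_nv_n^H$. Column $n$ of $Y$ has fourth norm moment at most $2y_n^2$. By independence,

$$\mathbb ES=\ell S_0+\frac{m\operatorname{tr}S_0}MI,\qquad \mathbb E\|S-\mathbb ES\|_{\rm F}^2\le2\sum_{\rm light}y_n^2\le\frac2M.$$

Split the spectral decomposition of $S_0$ into at most $M^3+M$ rank-one terms of weight at most $M^{-2}$, and use these in place of the light columns. This preserves $\bar y$ and $\mathbb ES$. Hence it changes $\mathbb E\|Y\|^2$ by at most $2\sqrt{2/M}$, for both triples at once.

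The new system has at most $3M^3$ columns, $\|\operatorname{Cov}\mathcal X\|\le1/M$ and $\|\mathbb E\tilde{\mathcal X}^2\|\le1$. The Gaussian Poincaré inequality gives $\operatorname{Var}\|Y\|\le1/M$. By (6), its function $F$ and the original $\Psi$ satisfy

$$\Big|\sqrt\Psi-\sqrt{F(\ell,m)+r\bar y}\Big|\le C\varepsilon_M\tag{17}$$

for each triple. With (16), this gives $\sqrt{\Psi(y;K,0)}\le\sqrt\Gamma\,\big(\sqrt{\Psi(y;K',\sigma^2)}+2C\varepsilon_M\big)$. Finally, bounding $\|Y\|^2$ below by one squared column norm, or by $\|Y\|_{\rm F}^2/M$, gives

$$\Psi(y;K',\sigma^2)\ge\max\{(1-r)\max_ny_n,\ \bar y\}\ge1-r.\qquad∎$$

## Appendix E. Proof of Theorem 2

Take a feasible rule for $(K,0,P)$ with mean energy $\bar X\ge\rho P$. Lemmas 2 and 3 give

$$\sum_n\frac{y_n\bar E_n}{M\beta_n}\le\Gamma_M\bar X\,\Psi(y;K',\sigma^2)\qquad\text{for all }y\ge0.$$

By Lemma 2 and the separation theorem, the set $\mathcal G$ for $(K',\sigma^2)$ contains a vector $g$ with $\Gamma_M\bar Xg_n\ge\bar E_n$ for all $n$.

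The new rule draws fictitious, independent energy channels with factor $K$, and runs the old rule on them and on the true data-link states. It copies the time split and all data decisions. It multiplies the E-AP power by $\Gamma_M$ and uses the beam that attains $g$ on the true estimates. The radiated energy is independent of this beam and of the true energy channels. Node $n$ therefore harvests $\Gamma_M\bar Xg_n$ on average, which proves (7).

For (8), leave the power unscaled and silence all data links with probability $1-1/\Gamma_M$. ∎

## Appendix F. Proofs of Theorems 3 and 4

Consider a chain with orthogonal or identical LoS vectors. Let $y_n=1$ for the transmitters, and put $E_0=e_0N/(M\Psi)$. Since $N/M\le\Psi\le N$, we have $e_0/M\le E_0\le e_0$. We show that $E^\star=(1+o(1))E_0$.

Every permutation of the LoS vectors is induced by a unitary map, and such maps preserve the law of the scattering. Hence $\mathcal G$ is permutation invariant. By Lemma 2, it contains the vector with all entries equal to $M\Psi/N$. Use the corresponding beam for half of each slot at power $2E_0\le P_M$. In the other half, activate the odd links with probability $2\lambda/R_0$ or, alternatively, the even links with the same probability. This rule is feasible, so $E^\star\le E_0$.

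Conversely, every feasible rule has $\bar E_n\ge e_0$ for each transmitter. Suppose that one spends at most $E_0/(1+\epsilon)^2$, for a fixed $\epsilon>0$. Then (4), with $\rho P_M=E_0/(1+\epsilon)^2$, forces $\eta_\rho\ge\epsilon$. But $\log(1/\rho)=o(M)$, so this is impossible for large $M$.

For orthogonal vectors, $N\le M$, so (17) holds without replacing any columns. Theorem 1 and continuity then give $\Psi\to G_c(K,\sigma^2)$. This proves Theorem 3.

For $N=M$ identical vectors, $\|A\|=\sqrt M$, while $\mathbb E\|W\|^2/M=O(1)$. Hence $\Psi=(1+o(1))\ell M$, and the energy ratio in Theorem 4 tends to $\kappa$.

For the inequality in Theorem 4, note that a channel with factor $K$ can be written as $h_n=\kappa^{-1/2}h_n'+\xi_n$. Here $h'_n$ has factor $K'$, and $\xi_n\sim\mathcal{CN}(0,\beta_n(1-1/\kappa)I)$ is independent of it. A controller that sees $h$ samples $h'$ from its conditional law, runs a feasible rule for $K'$ on $h'$, and multiplies the power by $\kappa$. Its action is independent of $\xi$, so no mean harvest decreases. ∎

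## Appendix G. Proofs of the Corollaries

For $c=1$, the first equation of (10) reduces to $2u^2=s(1-u)$. With $s=1/K$, this gives the value of $u$ in (9), and $G_1(K,0)=\varphi_1(s)/(1+s)=\Phi(K)$. Boundary values of $K$ follow by continuity.

**Proof of Corollary 1.** Since $\varphi_c'/\varphi_c$ increases with $c$, so does $\varphi_c(1/K)/\varphi_c(1/K')$. The maximum in (3) is thus at $c=1$. By (10), $\varphi_1'/\varphi_1>1/(1+s)$, so $\Phi$ decreases in $K$. ∎

**Proof of Corollary 2.** With $s=1/K$, the ratio in (3) is $\varphi_c(s)/(1+sc)$. Since $\partial_c\varphi_c=s(1+1/u)$, its derivative in $c$ has the sign of $1-u(1+s+u)$, which decreases in $c$. At $c=1$, this sign equals that of $1-2u-u^3$. The maximum is therefore at $c=1$ exactly when $K\ge K_0$. Otherwise, it occurs where $u(1+s+u)=1$ and equals $1+1/u$, which is the stated expression. The expansion follows from (9). ∎

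**Proof of Corollary 3.** Here $r=1/(K+1+\varrho)\le1/\varrho$. With $m_1=1/(K+1)$,

$$G_c(K,0)-G_c(K,\sigma^2)=\int_{m_1-r}^{m_1}\big[\varphi_c'(m/\ell)-c\big]\,dm.\tag{18}$$

By (10), $\varphi_c'\le\varphi_1'=1/u+2+u$, where $1/u=(1+\sqrt{1+8/s})/2$. Hence $\sqrt{2/s}+2\le\varphi_1'\le\sqrt{2/s}+4$. Put $x=(K+1)/\varrho$ and

$$\Delta=\sqrt{m_1}-\sqrt{m_1-r}=\frac{f(x)}{\sqrt\varrho},\qquad f(x)=\frac{1-(1+x)^{-1/2}}{\sqrt x}.$$

Then (18) is at most $2\sqrt{2\ell}\,\Delta+4r$ for every $c$, and at least $2\sqrt{2\ell}\,\Delta$ for $c=1$. Moreover, $1-1/\varrho\le G_c(K,\sigma^2)\le\Phi(K)$.

With $z=\sqrt{1+x}$, we have $\frac{d}{dz}\log f=\frac1{z^2-1}-\frac1z$. The maximum of $f$ is thus at $z=x=x_0$ and equals $x_0^{-5/2}$. This gives the upper bound. At $K+1=x_0\varrho$, we have $\ell=1-O(1/\varrho)$ and $\Phi(K)=1+O(\varrho^{-1/2})$, which gives the matching lower bound. ∎
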